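\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\RII}{\mathrm{RII}}

\title{Separating Market from Economy-Wide Risk: Identification, Optimal Rates, and the Required Length of the Panel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a panel can distinguish exposure to a market from exposure to latent economy-wide shocks. The returns of $N$ commodities depend, with heterogeneous coefficients, on their own characteristics, on leave-one-out sector averages of returns and characteristics, and on at most $k$ latent factors that may also drive the characteristics. No condition is placed on the strength of these factors. Under a diffuseness condition and a rank condition, the sensitivities remain point identified. With $T$ periods, the minimax rate for the market sensitivities is
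\[
\min\big\{1,\ (N^{3-1/k}/T)^{1/4}\big\},
\]
with no logarithmic gap. The market and macro components of risk can therefore be estimated uniformly consistently if and only if $T/N^{3-1/k}\to\infty$. When this ratio tends to zero, no test can distinguish an economy without a market layer from one in which every commodity in a sector has market sensitivity one half. The optimal estimator matches a few moments of a filtered covariance matrix. Defactoring by principal components can be inconsistent throughout the range $N\ll T\ll N^3$.
\end{abstract}

\section{Introduction}

Commodity prices move together for at least two reasons. Each commodity may respond to what happens elsewhere in its market, and all may respond to the same economy-wide shocks. The first mechanism propagates local disturbances and the second does not, so the distinction matters for hedging and for policy. It is also an instance of the reflection problem of Manski (1993): a sector average is itself a good proxy for the common shocks from which its effect has to be separated.

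Aslanidis, Bariviera, Kapetanios, Sarafidis and Ventouri (2026), henceforth ABKSV, organise this question into micro, market and macro layers, and attribute about two fifths of commodity risk to the market layer. They show that the layers are algebraically distinct. To estimate them, they extract principal components from commodity characteristics and assume that these components span the macro shocks. This requires every macro shock to be pervasive in the characteristics. Yet a shock can move all returns while barely affecting volatility or open interest, and even a faint effect on the characteristics matters, because a sector average has little variation of its own. We ask what can be learned about the layers when such shocks are allowed.

Existing results do not answer this question. The methods of Pesaran (2006), Bai (2009), Norkut\.e et al.\ (2021) and Chen et al.\ (2025) rely on pervasive factors. Liao et al.\ (2026) weaken this requirement, but still need the strength of the factors to diverge, and principal components are inconsistent when it does not (Onatski, 2012). Zhu (2019) and Armstrong et al.\ (2022) allow arbitrary strength for a homogeneous slope on a regressor with substantial idiosyncratic variation. In that problem Zhu finds that weak factors leave the minimax rate unchanged. Kaddoura (2026) identifies slopes on own regressors for fixed $N$, using groups of units that span the factors. Work on peer effects studies identification through the network (Bramoull\'e et al., 2009) and the loss of precision caused by large groups (Lee, 2004; Hayes and Levin, 2024). Granular instruments exploit idiosyncratic shocks (Gabaix and Koijen, 2024), but Qian (2023) shows that heterogeneous spillovers are not identified from outcome covariances once a latent factor is present.

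We make four contributions. First, the sensitivities are identified whatever the strength of the factors, and without knowing their number (Theorem~\ref{th:id}). Second, we construct an estimator whose error is of order
\begin{equation}\label{eq:psi}
\psi=\psi_{N,T,k}=\big(N^{3-1/k}/T\big)^{1/4},
\end{equation}
allowing for unknown heteroskedasticity, serial dependence and endogenous sector returns (Theorem~\ref{th:upper}). Third, no estimator improves on this order for the market layer, even for cross-sectional averages (Theorem~\ref{th:lower} and Corollary~\ref{cor}). The panel length to be exceeded is thus $N^2$ with one factor, $N^{5/2}$ with two and $N^{8/3}$ with three. Fourth, principal-component defactoring does not attain the threshold for any $k$ (Proposition~\ref{prop}). To our knowledge, this is the first determination of the optimal rate for peer effects under latent confounders of unrestricted strength.

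Two arguments produce the exponent. For the upper bound, a determinant inequality shows that finitely many moments fix the relevant part of the loading space, even when no eigenvector can be estimated. For the lower bound, a chain of $k$ faint factors connects the sector average to another portfolio through $k-1$ hidden ones, and information decays along the chain. Several tools are borrowed. The identification of idiosyncratic variances goes back to Anderson and Rubin (1956), and our condition for it is that of Saunderson et al.\ (2012). The filter is related to spectral deconfounding (\'Cevid et al., 2020). Estimating matrix powers from independent observations is in the spirit of Kong and Valiant (2017). Exponents that depend on the number of components are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). The decay of information is proved with the coupling of Dobrushin (1970) and the decomposition of Bauerschmidt and Bodineau (2019).

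For applied work, the results show how much of a measured market share of risk can rest on the pervasiveness assumption. With that assumption removed, even a long panel may be unable to reject a share of zero.

\section{Model and Identification of Layered Risk}

\subsection{Specification and Risk Indices}

The $N$ commodities are divided into sectors, each containing at least $\pi_0N$ of them for a fixed $\pi_0>0$. For $i=1,\dots,N$ and $t=1,\dots,T$,
\begin{align}
r_{i,t}&=\rho_i r_{-i,t}+\alpha_i'x_{i,t}+\beta_i'y_{i,t}+\gamma_i'f_t+\varepsilon_{i,t},\label{eq:r}\\
x_{i,t}&=\Lambda_i f_t+v_{i,t}.\label{eq:x}
\end{align}
Here $x_{i,t}\in\R^K$ contains observed characteristics, and $r_{-i,t}$ and $y_{i,t}$ are the averages of $r_{j,t}$ and $x_{j,t}$ over the other members of the sector of $i$. The factors $f_t\in\R^k$, $k\ge1$, are latent. Their loadings may be large, small or zero, so $k$ is only an upper bound on their number. We call $\rho_i$ and $\beta_i$ the market sensitivities.

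Equation \eqref{eq:r} is the return equation of ABKSV. Their version of \eqref{eq:x} also permits feedback from $r_{-i,t}$ to $x_{i,t}$, which we exclude. Our lower bounds remain valid in any larger model.

All shocks have mean zero. The vectors $f_t,v_{1,t},\dots,v_{N,t}$ and $\varepsilon_t=(\varepsilon_{i,t})_{i\le N}$ are mutually uncorrelated, and $\Var(f_t)=I_k$. Stack the characteristics in $x_t\in\R^{NK}$ and their loadings in $\Lambda$, and let $E_i$ be the selection matrix with $x_{i,t}=E_i'x_t$. Then
\[
\Sigma=\Var(x_t)=Q+D,\qquad Q=\Lambda\Lambda',
\]
where $D$ is block diagonal with blocks $D_i=\Var(v_{i,t})$. Put
\[
c_{i,t}=(r_{-i,t},x_{i,t}',y_{i,t}')',\quad \theta_i=(\rho_i,\alpha_i',\beta_i')',\quad s_i=\E\,x_tr_{i,t},\quad S_i=\E\,x_tc_{i,t}'.
\]
We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and spectral norms, $P_B$ for the projection on the column space of $B$, and $M_B=I-P_B$.

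Following ABKSV, we summarise each layer by a Risk Intensity Index:
\begin{gather*}
\RII^{\rm micro}=\frac1{NT}\sum_{i,t}|\alpha_i'x_{i,t}|,\qquad
\RII^{\rm macro}=\frac1{NT}\sum_{i,t}|\gamma_i'f_t|,\\
\RII^{\rm market}=\frac1{NT}\sum_{i,t}|\rho_ir_{-i,t}+\beta_i'y_{i,t}|.
\end{gather*}
These are in return units. The market index as defined by ABKSV omits $\rho_i$ and uses characteristics $\tilde y_{i,t}$ standardised to have sample mean zero and sample variance one. We also cover this version, $\RII^{\rm std}=(NT)^{-1}\sum_{i,t}|\beta_i'\tilde y_{i,t}|$.

\subsection{Conceptual Framework and Identification}

Multiplying \eqref{eq:r} by $x_t$ and taking expectations gives
\begin{equation}\label{eq:moment}
s_i-S_i\theta_i=\Lambda\gamma_i .
\end{equation}
Every characteristic is a potentially invalid instrument, but the violations lie in the column space of $Q$. That space is determined by the covariances of the characteristics, however faint the factors are.

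\begin{theorem}[Identification of the layers]\label{th:id}
Consider two structures of the form \eqref{eq:r}--\eqref{eq:x}, with arbitrary and possibly different numbers of factors, each satisfying $\max_i\|P_\Lambda E_i\|^2<1/2$. If they imply the same contemporaneous covariance matrix of returns and characteristics, then they have the same $D$ and $Q$. They also have the same $\theta_i$ whenever $M_\Lambda S_i$ has full column rank.
\end{theorem}
\begin{proof}See Appendix~\ref{app:id}.\end{proof}

The market layer is therefore not observationally reducible to the macro layer. Estimation is harder, because the column space of $Q$ is not a continuous function of $Q$.

The following heuristic explains the rate. The idiosyncratic part of a sector average has size $N^{-1/2}$. A factor that contributes an eigenvalue $\delta$ to $Q$ can therefore imitate a market sensitivity of size $\sqrt{N\delta}$. Principal components see eigenvalues down to $\sqrt{N/T}$, which leaves an error of order $(N^3/T)^{1/4}$. However, we need to know $Q$ only in relation to the few vectors in \eqref{eq:moment}. Powers of $Q$ can be estimated $\sqrt N$ times more accurately along fixed directions than in spectral norm. This lowers the critical eigenvalue to $\delta=\sqrt{N/T}\,N^{-1/(2k)}$, at which $\sqrt{N\delta}=\psi$.

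\section{Filter-and-Match Estimation Framework}

Let $\tau=\lfloor T/(4k)\rfloor$. Form $2k$ blocks of $\tau$ consecutive periods, labelled $l=0,\dots,2k-1$ and separated by gaps of $\tau$ periods. Let $\widehat\Sigma_l$ be the sample second-moment matrix of $x_t$ in block $l$, and compute $\widehat s_i$ and $\widehat S_i$ from block $0$. Set
\[
\eta=C_1\sqrt{N/T},\qquad \ell=2\kappa/N,
\]
where $\kappa$ is the bound in the assumptions below. The constants $C_1$ and $C_2$ are chosen sufficiently large, depending only on $k$, $K$ and $\kappa$.

\medskip\noindent\textbf{Stage 1: Micro and Market Sensitivities}

We first estimate the idiosyncratic variances by hedging each commodity with a small portfolio of the others. Let $\mathcal E\subset\R^K$ consist of the coordinate vectors $e_a$ and the vectors $(e_a+e_b)/\sqrt2$, $a<b$. Define
\[
\mathcal W_{i,e}=\{w\in\R^{NK}:\ E_i'w=e,\ |w-E_ie|^2\le\ell\}.
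\]
Let $\widehat D_l$ be the symmetric block-diagonal solution of
\begin{equation}\label{eq:Dhat}
\min_{w\in\mathcal W_{i,e}}w'(\widehat\Sigma_l-\widehat D_l)w=0\qquad\text{for all }i\le N,\ e\in\mathcal E,
\end{equation}
and put $\widehat Q_l=\widehat\Sigma_l-\widehat D_l$. Lemma~\ref{lem:D} shows that the solution exists and is unique.

Next we filter the data, so that strong factors are brought down to the noise level. With $H=\widehat Q_0+2\eta I$, define
\[
\widehat A_l=\tfrac12H^{-1/2}\widehat Q_lH^{-1/2},\qquad Z_i=H^{-1/2}\widehat S_i,\qquad a_i(\theta)=H^{-1/2}\widehat s_i-Z_i\theta .
\]
Let $\Pi_i$ be the projection on the span of $H^{-1/2}\widehat s_i$ and the columns of $Z_i$.

Finally we match moments. The pair $(\widehat\theta_i,\widehat B_i)$ minimises
\begin{equation}\label{eq:obj}
\max_{1\le j\le 2k-1}\big\|\Pi_i\big(B^j-\widehat A_1\widehat A_2\cdots\widehat A_j\big)\Pi_i\big\|
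\end{equation}
over $|\theta|\le\kappa$ and symmetric matrices $0\preceq B\preceq I$ of rank at most $k$, subject to
\begin{equation}\label{eq:con}
a_i(\theta)'(B+\eta I)^{-1}a_i(\theta)\le C_2,\qquad |M_BZ_id|^2\ge\frac{|d|^2}{C_2N\eta}\quad\text{for all }d.
\end{equation}
The two constraints are sample versions of \eqref{eq:moment} and of the rank condition. The feasible set is compact. If it is empty, or if $H$ is not positive definite, we set $\widehat\theta_i=0$.

\begin{remark}\normalfont
The problem is invariant under rotations of $B$ that fix every vector in the range of $\Pi_i$. It can therefore be solved in a subspace of dimension $2K+2+k$. It is not convex, but its dimension does not grow with the panel.
\end{remark}

\noindent\textbf{Stage 2: The Economy-Wide Component}

Let $\widehat G$ be a best rank-$k$ approximation to the $N\times T$ matrix of residuals $r_{i,t}-\widehat\theta_i'c_{i,t}$. We estimate $\gamma_i'f_t$ by $\widehat G_{i,t}$, and the indices by substitution.

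The estimator is analysed under the following conditions.

\begin{description}
\item[Assumption 1 (Shocks).] The process $z_t=(f_t',v_t',\varepsilon_t')'$ is strictly stationary, with $\|D\|\le\kappa$ and $\|\Var(\varepsilon_t)\|\le\kappa$. Its $\beta$-mixing coefficient at lag $n$ is at most $\kappa N/n$. For every linear combination $\xi_t$ of the coordinates of $z_t$, every $n\ge1$ and every $u>0$,
\[
\Pr\Big(\Big|\frac1n\sum_{t=1}^n\xi_t^2-\E\xi_t^2\Big|>u\,\E\xi_t^2\Big)\le2\exp\{-n\min(u,u^2)/\kappa\}.
\]
\item[Assumption 2 (Bounds).] The system \eqref{eq:r} has a unique solution, and $|\theta_i|$, $|\gamma_i|$, $\|\Lambda_i\|$ and $\Var(r_{i,t})$ are at most $\kappa$.
\item[Assumption 3 (Diffuse loadings).] $\|P_\Lambda E_i\|^2\le\kappa/N$ for all $i$.
\item[Assumption 4 (Relevance).] $|M_\Lambda S_id|^2\ge|d|^2/(\kappa N)$ for all $i$ and $d$.
\end{description}

Assumption 1 holds, for example, for Gaussian shocks that are independent over time, or whose coordinates are independent, uniformly stable first-order autoregressions. Assumption 3 prevents a factor from being concentrated on a few commodities. Assumption 4 is the rank condition of Theorem~\ref{th:id} at its natural scale, since the columns of $M_\Lambda S_i$ belonging to $y_{i,t}$ have norm $O(N^{-1/2})$. Informally, it asks that the $\alpha_j$ vary within the sector and that the sector aggregates not be aligned with the loadings. Multiplying the columns of $\Lambda$ by arbitrarily small nonzero numbers does not change $P_\Lambda$, and no assumption bounds the eigenvalues of $Q$ from below.

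Let $\mathcal P(k,\kappa)$ be the class of structures satisfying Assumptions 1--4. Throughout, $C$, $c$, $C_0$ and $N_0$ are positive constants depending only on $k$, $K$, $\kappa$ and $\pi_0$.

\begin{theorem}[Accuracy of the estimator]\label{th:upper}
Let $N\ge N_0$ and $T\ge C_0N^2$. For every nonempty set $\mathcal I$ of commodities and every $u>0$,
\[
\sup_{\mathcal P(k,\kappa)}\Pr\Big(\frac1{|\mathcal I|}\sum_{i\in\mathcal I}|\widehat\theta_i-\theta_i|^2>u^2\psi^2\Big)\le\frac C{u^2}+\frac CN .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

If $T<C_0N^2$, then $\psi$ is bounded away from zero and the estimator $0$ has error $O(\min\{1,\psi\})$.

\section{Optimality Results}

\subsection{Market Sensitivities}

The next theorem shows that the rate is a property of the problem. Write $\TV$ for total variation distance.

\begin{theorem}[Indistinguishability of market and macro risk]\label{th:lower}
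There is $\kappa_0=\kappa_0(k,K,\pi_0)$ such that the following holds for $\kappa\ge\kappa_0$, $N\ge N_0$, $T\ge1$, every sector $\mathcal S$ and every $0<h\le0.9$. There are priors $\nu_-$ and $\nu_+$ on $\mathcal P(k,\kappa)$ such that:
\begin{enumerate}
\item[(i)] under both, the shocks are Gaussian and independent across commodities and over time;
\item[(ii)] under $\nu_-$, all market sensitivities are zero;
\item[(iii)] under $\nu_+$, $\rho_i=h$ for every $i\in\mathcal S$, and all other market sensitivities are zero;
\item[(iv)] the implied distributions $\mathsf P_-$ and $\mathsf P_+$ of the whole panel satisfy
\[
\TV(\mathsf P_-,\mathsf P_+)\le C(h/\psi)^{2k}+CN^{-1/2}.
\]
\end{enumerate}
The same statement holds with the first element of $\beta_i$ in place of $\rho_i$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Take $h=1/2$ and $T=o(N^{3-1/k})$. Any test of the hypothesis that there is no market layer then has worst-case power at most its size plus $o(1)$, against alternatives with $\rho_i=1/2$ throughout a sector.

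\begin{remark}\normalfont
In these designs the macro shock has loadings of order one on returns and of order at most $1/N$ on the characteristics. It is a linear combination of the factors in \eqref{eq:x}, so it is spanned by them, but those factors are not pervasive.
\end{remark}

\subsection{Risk Intensity Indices}

Averaging over commodities does not help, because in Theorem~\ref{th:lower} the ambiguity is shared by a whole sector.

\begin{corollary}[Optimal rates and the consistency threshold]\label{cor}
Let $\kappa\ge\kappa_0$ and $N,T\to\infty$. The following hold over $\mathcal P(k,\kappa)$.
\begin{enumerate}
\item[(i)] The minimax rate is $\min\{1,\psi\}$ for each of $\rho_i$, $\beta_i$, their cross-sectional means, $\RII^{\rm market}$ and $\RII^{\rm std}$. That is, some estimator has error $O_p(\min\{1,\psi\})$ uniformly, and every estimator eventually has error at least $c\min\{1,\psi\}$ with probability at least $1/3$ at some member of the class.
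\item[(ii)] If $\psi\to0$, the estimators of $\RII^{\rm micro}$ and $\RII^{\rm macro}$ have errors $O_p(\psi)$ and $O_p(\psi+N^{-1/2})$, uniformly.
\item[(iii)] Each of $\RII^{\rm market}$ and $\RII^{\rm macro}$ can be estimated uniformly consistently if and only if $T/N^{3-1/k}\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

For a sense of scale, ABKSV have $T=611$ and sectors of 14 to 24 commodities. For these sector sizes $N^2$ ranges from 196 to 576, and $N^{5/2}$ from about 730 to 2,800. Our constants are not sharp, so the comparison suggests only that the threshold is relevant at these sample sizes.

\subsection{Comparison with Principal-Component Defactoring}

Consider one sector and one characteristic, and suppose it is known that $\rho_i=0$. The defactored estimator $\widetilde\beta_i$ is the coefficient on $y_{i,t}$ in the regression of $r_{i,t}$ on $x_{i,t}$, $y_{i,t}$ and a fixed number of leading principal components of $x_t$.

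\begin{proposition}[Inconsistency of defactoring]\label{prop}
Let $\kappa\ge\kappa_0$, $N\to\infty$, $T/N\to\infty$ and $T/N^3\to0$. There is a sequence in $\mathcal P(1,\kappa)$ with no market layer along which $\widetilde\beta_i\to1/4$ in probability.
\end{proposition}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

Adding factors with zero loadings embeds $\mathcal P(1,\kappa)$ in $\mathcal P(k,\kappa)$. For every $k$ there is thus a range $N^{3-1/k}\ll T\ll N^3$ in which our estimator is uniformly consistent and the defactored estimator is not.

\section{Concluding Remarks}

Market and macro risk can be separated without assuming that macro shocks are pervasive in the characteristics. The cost is a fourth-root rate and a panel length that must dominate $N^{3-1/k}$, and this cost cannot be avoided. In shorter panels, a decomposition into these layers depends on restrictions beyond Assumptions 1--4.

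The results have limits. They are worst-case statements, and faster rates are possible in smaller classes. We do not claim that the bounds for the micro layer, or the term $N^{-1/2}$ for the macro index, are sharp. The estimator uses the bounds $k$ and $\kappa$, and we have not examined its finite-sample behaviour. Feedback from returns to characteristics, and correlation of $v_{i,t}$ across commodities, are not covered by the upper bound.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium} 5, 111--150.

Armstrong, T. B., M. Weidner and A. Zeleneev (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Aslanidis, N., A. F. Bariviera, G. Kapetanios, V. Sarafidis and A. Ventouri (2026). The anatomy of commodity risk: Micro, market, and economy-wide sources. arXiv:2610.00581.

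Bai, J. (2009). Panel data models with interactive fixed effects. \emph{Econometrica} 77, 1229--1279.

Bauerschmidt, R. and T. Bodineau (2019). A very simple proof of the LSI for high temperature spin systems. \emph{Journal of Functional Analysis} 276, 2582--2588.

Bramoull\'e, Y., H. Djebbari and B. Fortin (2009). Identification of peer effects through social networks. \emph{Journal of Econometrics} 150, 41--55.

Brascamp, H. J. and E. H. Lieb (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{Journal of Functional Analysis} 22, 366--389.

\'Cevid, D., P. B\"uhlmann and N. Meinshausen (2020). Spectral deconfounding via perturbed sparse linear models. \emph{Journal of Machine Learning Research} 21(232), 1--41.

Chen, J., G. Cui, V. Sarafidis and T. Yamagata (2025). IV estimation of heterogeneous spatial dynamic panel models with interactive effects. arXiv:2501.18467.

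Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. \emph{Theory of Probability and Its Applications} 15, 458--486.

Gabaix, X. and R. S. J. Koijen (2024). Granular instrumental variables. \emph{Journal of Political Economy} 132, 2274--2303.

Hayes, A. and K. Levin (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

Kaddoura, Y. (2026). Interactive effects with a fixed number of units: Identification and estimation. arXiv:2612.21985.

Kong, W. and G. Valiant (2017). Spectrum estimation from samples. \emph{Annals of Statistics} 45, 2218--2247.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica} 72, 1899--1925.

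Liao, Y., X. Tong, W. Wang and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. \emph{Review of Economic Studies} 60, 531--542.

Norkut\.e, M., V. Sarafidis, T. Yamagata and G. Cui (2021). Instrumental variable estimation of dynamic linear panel data models with defactored regressors and a multifactor error structure. \emph{Journal of Econometrics} 220, 416--446.

Onatski, A. (2012). Asymptotics of the principal components estimator of large factor models with weakly influential factors. \emph{Journal of Econometrics} 168, 244--258.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.

Qian, E. (2023). Heterogeneity-robust granular instruments. arXiv:2304.01273.

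Saunderson, J., V. Chandrasekaran, P. A. Parrilo and A. S. Willsky (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. \emph{SIAM Journal on Matrix Analysis and Applications} 33, 1395--1416.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics} 48, 1981--2007.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. \emph{Annals of Probability} 22, 94--116.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\par}

\appendix
\section{Proofs of Theoretical Results}

\subsection{Identification}\label{app:id}

\begin{lemma}\label{lem:hedge}
If $\|P_\Lambda E_i\|^2\le\ell_0<1$, then for each unit vector $e\in\R^K$ there is $w^*$ with $\Lambda'w^*=0$, $E_i'w^*=e$ and $|w^*-E_ie|^2\le\ell_0/(1-\ell_0)$.
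\end{lemma}
\begin{proof}
Take $w^*=M_\Lambda E_i(E_i'M_\Lambda E_i)^{-1}e$. Then $|w^*|^2=e'(E_i'M_\Lambda E_i)^{-1}e\le1/(1-\ell_0)$ and $|w^*-E_ie|^2=|w^*|^2-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:id}]
Mark the second structure with tildes and put $\Delta=D-\widetilde D=\widetilde Q-Q$, which is block diagonal. Choose $\ell_0<1/2$ valid for both structures, so that $\ell_1=\ell_0/(1-\ell_0)<1$. With $w^*$ from Lemma~\ref{lem:hedge},
\[
0\le w^{*\prime}\widetilde Qw^*=w^{*\prime}\Delta w^*\le e'\Delta_ie+\ell_1\|\Delta\|.
\]
Exchanging the structures gives $|e'\Delta_ie|\le\ell_1\|\Delta\|$ for all $i$ and unit $e$. Hence $\Delta=0$, and the structures share $Q$ and $M_\Lambda$. They also share $s_i$ and $S_i$, so \eqref{eq:moment} gives $M_\Lambda S_i(\theta_i-\widetilde\theta_i)=0$.
\end{proof}

\subsection{The Upper Bound}\label{app:upper}

The exponent in \eqref{eq:psi} comes from the following deterministic inequality.

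\begin{lemma}[Stability of column spaces]\label{lem:stab}
Let $0\preceq A,B\preceq I$ have rank at most $k$, and let $0<\eta\le1$. Suppose that $a'(A+\eta I)^{-1}a\le1$ and $b'(B+\eta I)^{-1}b\le1$, and that
\[
|g'(A^j-B^j)\tilde g|\le\mu|g||\tilde g|\qquad\text{for }g,\tilde g\in\{a,b\},\quad 1\le j\le2k-1 .
\]
Then $\min\{|M_Ba|^2,|M_Ab|^2\}\le C(\eta+\mu^{1/k})$, where $C$ depends only on $k$.
\end{lemma}
\begin{proof}
Write $A=\sum_{j\le k}\lambda_jp_jp_j'$ and $B=\sum_{k<j\le2k}\lambda_jp_jp_j'$, allowing zero eigenvalues. Let $V=(a,b)$ and, for $z>0$, define the $2\times2$ matrix
\[
\Psi(z)=V'\{z(A+zI)^{-1}-z(B+zI)^{-1}\}V=\sum_{j=1}^{2k}\pm\frac{\lambda_j}{z+\lambda_j}(V'p_j)(V'p_j)'.
\]
By the Cauchy--Binet formula, $\det\Psi(z)$ is a linear combination of the functions $1/\{(z+\lambda_j)(z+\lambda_{j'})\}$ with $j<j'$. Hence, with $\chi(z)=\prod_{j\le2k}(z+\lambda_j)$, the function $\phi(z)=\chi(z)\det\Psi(z)$ is a polynomial of degree at most $2k-2$.

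For $z>1$ we have $\Psi(z)=\sum_{j\ge1}(-z)^{-j}V'(A^j-B^j)V$. Therefore $\det\Psi(z)=\sum_{j\ge2}d_jz^{-j}$, where $|d_j|\le2(j-1)\mu^2|a|^2|b|^2$ for $j\le2k$. The coefficients of $\phi$ are combinations of $d_2,\dots,d_{2k}$ with coefficients of $\chi$, and the latter are at most $4^k$. Thus
\begin{equation}\label{eq:poly}
|\phi(z)|\le C\mu^2|a|^2|b|^2\qquad(0<z\le1).
\end{equation}

Now let $2z=\min\{|M_Ba|^2,|M_Ab|^2\}$. There is nothing to prove if $z\le\eta$, so suppose $z>\eta$. The hypotheses give $|a|^2\le\|A\|+\eta$ and $|b|^2\le\|B\|+\eta$. It follows that $z\le1$ and
\[
\chi(z)\ge z^{2k-2}(\|A\|+z)(\|B\|+z)\ge z^{2k-2}|a|^2|b|^2 .
\]
Moreover, $za'(A+zI)^{-1}a\le z$ and $za'(B+zI)^{-1}a\ge|M_Ba|^2\ge2z$, so $\Psi_{11}(z)\le-z$. Symmetrically, $\Psi_{22}(z)\ge z$. Since $\Psi$ is symmetric, $\det\Psi(z)\le-z^2$. Comparison with \eqref{eq:poly} yields $z^{2k}\le C\mu^2$.
\end{proof}

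For the rest of this subsection, $N\ge N_0$ and $T\ge C_0N^2$. Write $\widehat\E_l$ for the average over block $l$. Let $\mathcal G_l$ be the event that, for all linear combinations $\xi,\tilde\xi$ of the coordinates of $z_t$,
\begin{equation}\label{eq:good}
|(\widehat\E_l-\E)\xi\tilde\xi|\le C\sqrt{N/T}\,(\E\xi^2\,\E\tilde\xi^2)^{1/2}.
\end{equation}
After whitening, $z_t$ has dimension $O(N)$. Applying Assumption 1 on a $1/4$-net of the unit sphere, which has $e^{O(N)}$ points, gives $\Pr(\mathcal G_l^c)\le2e^{-N}$ for a suitable $C$. Integrating the same tail bound and polarising gives, for each fixed pair,
\begin{equation}\label{eq:fixed}
\E|(\widehat\E_l-\E)\xi\tilde\xi|\le CT^{-1/2}(\E\xi^2\,\E\tilde\xi^2)^{1/2}.
\end{equation}
All returns and characteristics are linear combinations of this kind.

\begin{lemma}[Idiosyncratic variances]\label{lem:D}
Equation \eqref{eq:Dhat} has a unique solution. On $\mathcal G_l$ it satisfies $\|\widehat D_l-D\|\le C\sqrt{N/T}$. For each $i$, $\E[\|\widehat D_{l,i}-D_i\|1_{\mathcal G_l}]\le CT^{-1/2}$.
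\end{lemma}
\begin{proof}
We drop the index $l$. A symmetric $K\times K$ matrix is parametrised by the values of its quadratic form on $\mathcal E$, and its norm is at most $C$ times the largest absolute value among them. Write $w=E_ie+g$ for $w\in\mathcal W_{i,e}$. Then \eqref{eq:Dhat} reads
\[
e'\widehat D_ie=\min_{w\in\mathcal W_{i,e}}\{w'\widehat\Sigma w-g'\widehat Dg\}.
\]
This is a fixed-point equation for a map with Lipschitz constant $C\ell<1$, which proves existence and uniqueness.

Let $W=\widehat\E v_tv_t'-D$. On $\mathcal G$, both $\|W\|$ and $\|\widehat\E v_tf_t'\|$ are at most $C\sqrt{N/T}$, and $\widehat\E f_tf_t'\succeq I/2$. For $w\in\mathcal W_{i,e}$,
\[
w'\widehat\Sigma w\ge\min_{q\in\R^k}\widehat\E(q'f_t+w'v_t)^2\ge w'(D+W)w-CN/T .
\]
The vector $w^*$ of Lemma~\ref{lem:hedge} belongs to $\mathcal W_{i,e}$ and satisfies $w^{*\prime}\widehat\Sigma w^*=w^{*\prime}(D+W)w^*$. With $W_{ii}=E_i'WE_i$, every $w\in\mathcal W_{i,e}$ obeys
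\[
|w'Ww|\le\|W_{ii}\|+(2\sqrt\ell+\ell)\|W\|\le\|W_{ii}\|+CT^{-1/2}.
\]
Since $N/T\le T^{-1/2}$, we obtain $|\min_ww'(\widehat\Sigma-D)w|\le\|W_{ii}\|+CT^{-1/2}$.

Put $\Delta=\widehat D-D$. As $|w'\Delta w-e'\Delta_ie|\le\ell\|\Delta\|$, equation \eqref{eq:Dhat} implies
\[
\|\Delta_i\|\le C(\|W_{ii}\|+T^{-1/2}+\ell\|\Delta\|).
\]
Maximising over $i$ gives $\|\Delta\|\le C\sqrt{N/T}$. Substituting this back gives $\|\Delta_i\|\le C(\|W_{ii}\|+T^{-1/2})$, and \eqref{eq:fixed} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
For $2k$ blocks separated by gaps of length $\tau$, the total variation distance between their joint law and the product of their marginals is at most $2k-1$ times the $\beta$-mixing coefficient at lag $\tau$ (Yu, 1994). This is at most $C/N$, so we may treat the blocks as independent. Let $\mathcal G=\bigcap_l\mathcal G_l$. By Markov's inequality it suffices to prove
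\begin{equation}\label{eq:goal}
\E[|\widehat\theta_i-\theta_i|^2 1_{\mathcal G}]\le C\psi^2\qquad\text{for each }i.
\end{equation}

\emph{Step 1: the filter.} On $\mathcal G_0$, \eqref{eq:good} and Lemma~\ref{lem:D} give
\[
|w'(\widehat Q_0-Q)w|\le C\sqrt{N/T}\,(w'Qw+|w|^2)\le\tfrac12w'Qw+\eta|w|^2
\]
for all $w$, once $C_1\ge1$ and then $N_0$ are large. We may assume $\eta\le1$. Therefore
\begin{equation}\label{eq:H}
\tfrac12Q+\eta I\preceq H\preceq\tfrac32Q+3\eta I,\qquad \|H^{-1/2}\Sigma H^{-1/2}\|\le C/\eta .
\end{equation}
The matrix $A=\frac12H^{-1/2}QH^{-1/2}$ has rank at most $k$ and satisfies $0\preceq A\preceq I$.

\emph{Step 2: $(\theta_i,A)$ is feasible on $\mathcal G_0$.} Put $F=H^{-1/2}\Lambda$. By \eqref{eq:moment}, \eqref{eq:good} and \eqref{eq:H}, $a_i(\theta_i)=F\gamma_i+g$ with $|g|\le C\sqrt\eta$. Since $FF'=2A$, we have $F'(A+\eta I)^{-1}F\preceq2I$. The first constraint in \eqref{eq:con} follows for large $C_2$.

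For the second, let $|d|=1$ and $w=M_\Lambda S_id$, so that $|w|^2\ge1/(\kappa N)$. The vector $H^{1/2}w$ lies in the kernel of $A$, and $|H^{1/2}w|^2\le3\eta|w|^2$ by \eqref{eq:H}. Since $w'\Sigma w\le\kappa|w|^2$, \eqref{eq:good} gives
\[
(H^{1/2}w)'Z_id=w'\widehat S_id\ge|w|^2-C\sqrt{N/T}\,|w|\ge\tfrac12|w|^2
\]
when $C_0$ is large. Hence $|M_AZ_id|^2\ge|w|^2/(12\eta)\ge1/(12\kappa N\eta)$, as required.

\emph{Step 3: accuracy of the moments.} Let $\mu_i$ be the value of \eqref{eq:obj} at $B=A$. We claim that $\E[\mu_i1_{\mathcal G}]\le CN^{-1/2}$. For $l\ge1$,
\[
2(\widehat A_l-A)=H^{-1/2}(\widehat\Sigma_l-\Sigma)H^{-1/2}-H^{-1/2}(\widehat D_l-D)H^{-1/2}.
\]
By \eqref{eq:good}, \eqref{eq:H} and Lemma~\ref{lem:D}, $\|\widehat A_l\|\le C$ on $\mathcal G_0\cap\mathcal G_l$.

Condition on all blocks other than $l$, on the event $\mathcal G_0$, and let $g,\tilde g$ be vectors determined by those blocks. Put $w=H^{-1/2}g$ and $\tilde w=H^{-1/2}\tilde g$. The first term in the last display is controlled by \eqref{eq:fixed} and \eqref{eq:H}. For the second, use Lemma~\ref{lem:D} together with
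\[
|w'(\widehat D_l-D)\tilde w|\le\sum_{i'}|E_{i'}'w|\,|E_{i'}'\tilde w|\,\|\widehat D_{l,i'}-D_{i'}\|,\qquad |w||\tilde w|\le|g||\tilde g|/\eta .
\]
The conditional expectation of $|g'(\widehat A_l-A)\tilde g|1_{\mathcal G_l}$ is thus at most
\[
CT^{-1/2}\eta^{-1}|g||\tilde g|\le CN^{-1/2}|g||\tilde g| .
\]
Now use the identity
\[
\widehat A_1\cdots\widehat A_j-A^j=\sum_{l=1}^jA^{l-1}(\widehat A_l-A)\widehat A_{l+1}\cdots\widehat A_j .
\]
Multiply on each side by a vector from an orthonormal basis of the range of $\Pi_i$. This basis depends only on block $0$ and has at most $2K+2$ elements. In the $l$th term, the vectors on either side of $\widehat A_l-A$ do not depend on block $l$, and they are bounded on $\bigcap_{l'\ne l}\mathcal G_{l'}$. The claim follows.

\emph{Step 4: conclusion.} On $\mathcal G$, feasibility of $(\theta_i,A)$ gives $\|\Pi_i(\widehat B_i^j-A^j)\Pi_i\|\le2\mu_i$ for $j\le2k-1$. Apply Lemma~\ref{lem:stab} with $B=\widehat B_i$, $a=a_i(\theta_i)/\sqrt{C_2}$ and $b=a_i(\widehat\theta_i)/\sqrt{C_2}$. The first constraint in \eqref{eq:con} also gives $|M_Aa|^2\le\eta$ and $|M_Bb|^2\le\eta$. Hence
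\[
\min\{|M_A(a-b)|^2,\ |M_B(a-b)|^2\}\le C(\eta+\mu_i^{1/k}).
\]
Since $a-b=Z_i(\widehat\theta_i-\theta_i)/\sqrt{C_2}$ and both $A$ and $B$ satisfy the second constraint,
\[
|\widehat\theta_i-\theta_i|^2\le CN\eta\,(\eta+\mu_i^{1/k}).
\]
Finally, $\eta\le CN^{-1/2}$, and $\E[\mu_i^{1/k}1_{\mathcal G}]\le CN^{-1/(2k)}$ by Jensen's inequality. As $N\eta N^{-1/(2k)}=C_1\psi^2$, this proves \eqref{eq:goal}.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

Constants in this subsection do not depend on $\kappa$. We first construct the characteristics. Let $n=|\mathcal S|$ and, with a change of notation, let $x_t\in\R^n$ collect the first characteristic of the members of $\mathcal S$. All other characteristics in the panel are independent standard normal variables.

Number the commodities within each sector and set $\alpha_i^\circ=(-1)^i$, except that the last entry is zero when the sector size is odd. Within $\mathcal S$, define the orthogonal unit vectors
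\[
\bar u_\rho=\alpha^\circ/|\alpha^\circ|,\qquad \bar u_\beta=\mathbf 1/\sqrt n .
\]
Let $\bar u$ be $\bar u_\rho$ or $\bar u_\beta$, according to the coefficient under study.

The vectors $\frac12(1,1,-1,-1)'$ placed on consecutive quadruples of coordinates are orthonormal, and orthogonal to $\bar u_\rho$ and $\bar u_\beta$. With $m=\lfloor n/(8k)\rfloor$, arrange $2mk$ of them as the columns of $k$ matrices $O_1,\dots,O_k$ of size $n\times2m$. Let $\mathbb T\subset\R^{2m}$ be the product of $m$ unit circles. For a sign $\sigma=\pm1$ and $\omega_1,\dots,\omega_k\in\mathbb T$, put
\[
u_0=\sigma\bar u,\qquad u_a=O_a\omega_a/\sqrt m\quad(1\le a\le k),\qquad U=(u_0,\dots,u_k).
\]
The columns of $U$ are orthonormal. The point $\omega_k$ is fixed, while $\omega_1,\dots,\omega_{k-1}$ are independent and uniform under both priors.

Let $L$ be the Laplacian of the path on $\{0,\dots,k\}$, so that $g'Lg=\sum_{a=1}^k(g_a-g_{a-1})^2$. Denote its nonzero eigenvalues by $l_1,\dots,l_k\in(0,4]$ and the corresponding orthonormal eigenvectors by $p_1,\dots,p_k$. For $0<\delta\le1/8$, let $\Lambda$ have columns $\sqrt{q_a}\,Up_a$, where $q_a=\delta l_a/(1-\delta l_a)$. With independent standard normal $f_t$ and $v_t$,
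\begin{equation}\label{eq:chain}
x_t=\Lambda f_t+v_t\sim N(0,\Sigma),\qquad \Sigma=(I-\delta ULU')^{-1}.
\end{equation}
Write $\mathsf X_{\sigma,\delta}$ for the law of $T$ independent draws, averaged over $\omega_1,\dots,\omega_{k-1}$. The next two lemmas show that this law reveals little about $\sigma$. The first uses the decomposition of Bauerschmidt and Bodineau (2019).

\begin{lemma}\label{lem:torus}
Let $\Gamma$ be symmetric with $\|\Gamma\|\le1/4$, and let $\lambda_g$ be the probability measure on $\mathbb T$ with density proportional to $\exp(\frac12\omega'\Gamma\omega+g'\omega)$. In the Wasserstein distance $W_1$ based on the Euclidean norm,
\[
W_1(\lambda_g,\lambda_{\tilde g})\le2\pi^2|g-\tilde g| .
\]
\end{lemma}
\begin{proof}
We show that $\Var_{\lambda_g}(\varphi)\le2\pi^2$ for every $1$-Lipschitz $\varphi$ and every $g$. This suffices. Along the segment from $g$ to $\tilde g$, the derivative of $\int\varphi\,d\lambda$ is $\Cov(\varphi,(\tilde g-g)'\omega)$, which is then at most $2\pi^2|g-\tilde g|$ in absolute value, and Kantorovich duality applies.

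First consider a density $p$ on $[-\pi,\pi]$ that is nonincreasing in $|u|$. By the Cauchy--Schwarz inequality,
\[
\Var(\varphi)\le\E(\varphi(u)-\varphi(0))^2\le\pi\int_{-\pi}^{\pi}p(u)\Big|\int_0^u\varphi'(t)^2dt\Big|du\le\pi^2\,\E\varphi'^2 .
\]
This covers every density on a circle proportional to the exponential of a linear function. By tensorisation, a $1$-Lipschitz function has variance at most $\pi^2$ under any product of such laws.

Since $|\omega|$ is constant on $\mathbb T$, we may add $I/4$ to $\Gamma$ and assume $0\preceq\Gamma\preceq I/2$. Let $Y=\Gamma^{1/2}\omega+\xi$, with $\xi$ an independent standard normal vector. The joint density of $(\omega,Y)$ is proportional to
\[
\exp\{-|y|^2/2+(g+\Gamma^{1/2}y)'\omega\}.
\]
Given $Y$, the law of $\omega$ is a product of the kind just considered. Thus $\Var(\varphi\mid Y)\le\pi^2$ and $\Var(\omega\mid Y)\preceq I$.

The negative log-density of $Y$ has Hessian $I-\Gamma^{1/2}\Var(\omega\mid Y=y)\Gamma^{1/2}\succeq I/2$. For such a density, the inequality of Brascamp and Lieb (1976) states that $\Var\Phi(Y)\le2\E|\nabla\Phi(Y)|^2$. The function $\Phi(y)=\E(\varphi\mid Y=y)$ has gradient $\Gamma^{1/2}\Cov(\omega,\varphi\mid Y=y)$, whose squared norm is at most $\pi^2/2$. The law of total variance now gives $\Var(\varphi)\le2\pi^2$.
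\end{proof}

\begin{lemma}[Decay of information along the chain]\label{lem:chain}
If $T\ge N\ge N_0$ and $\delta\sqrt{T/N}\le c$, then
\[
\TV(\mathsf X_{+,\delta},\mathsf X_{-,\delta})\le C\sqrt N\big(\delta\sqrt{T/N}\big)^k+2e^{-N}.
\]
\end{lemma}
\begin{proof}
Write $x_t=o_tu_k+x_t^\circ$, where $o_t=u_k'x_t$. Put $\xi_a=u_a'x_t^\circ$ for $a<k$, and $\tilde\delta=\delta/(1-\delta)$. Completing the square gives
\[
x_t'\Sigma^{-1}x_t=(1-\delta)(o_t+\tilde\delta\xi_{k-1})^2+|x_t^\circ|^2-\delta\sum_{a=1}^{k-1}(\xi_a-\xi_{a-1})^2-\tilde\delta\xi_{k-1}^2 .
\]
The determinant of $\Sigma$ does not depend on $U$. Let $X^\circ$ be the matrix with rows $x_t^{\circ\prime}$. Its likelihood is unchanged when $u_0,\dots,u_{k-1}$ all change sign, and the prior is symmetric. Hence $X^\circ$ has the same law under both values of $\sigma$. Given $X^\circ$ and $U$,
\begin{equation}\label{eq:last}
(o_1,\dots,o_T)'\sim N\big(-\tilde\delta X^\circ u_{k-1},\ (1-\delta)^{-1}I_T\big).
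\end{equation}

Let $W=X^{\circ\prime}X^\circ/T-(I-u_ku_k')$. We have $\|\Sigma-I\|\le8\delta\le C\sqrt{N/T}$. The net argument used for \eqref{eq:good} therefore gives $\|W\|\le C\sqrt{N/T}$ with probability at least $1-2e^{-N}$. Fix $X^\circ$ in this event.

Suppose $k\ge2$. Since the $u_a$ are orthonormal, the posterior density of $(\omega_1,\dots,\omega_{k-1})$ given $X^\circ$ and $\sigma$ is proportional to
\[
\exp\Big\{\frac{T\delta}2\sum_{a=1}^{k-1}(u_a-u_{a-1})'W(u_a-u_{a-1})+\frac{T\tilde\delta}2u_{k-1}'Wu_{k-1}\Big\}.
\]
The conditional law of $\omega_a$ given the others has the form in Lemma~\ref{lem:torus}. Its matrix $\Gamma$ does not depend on $\sigma$ or on the other $\omega$'s, and
\[
\|\Gamma\|\le\frac{3T\delta\|W\|}m,\qquad g=-\frac{T\delta}{\sqrt m}\,O_a'W\big(u_{a-1}+u_{a+1}1\{a<k-1\}\big).
\]
Put $\varrho=2\pi^2T\delta\|W\|/m\le C\delta\sqrt{T/N}$. For small $c$ we have $\varrho\le1/2$ and $\|\Gamma\|\le1/4$. By Lemma~\ref{lem:torus}, two such conditional laws of $u_a$ are within $W_1$-distance $\varrho$ times the sum of the distances between their neighbours.

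We now couple the posteriors under $\sigma=+$ and $\sigma=-$, following Dobrushin (1970). For any coupling let $d_a=\E|u_a^+-u_a^-|\le2$, with $d_0=2$. Redrawing $\omega_a$ in both copies from an optimal coupling of the two conditional laws preserves both marginals. It leaves the other $d_{a'}$ unchanged and makes
\[
d_a\le\varrho\,(d_{a-1}+d_{a+1}1\{a<k-1\}).
\]
By induction, $j$ sweeps through $a=1,\dots,k-1$ give $d_a\le2(2\varrho)^{\min(a,j)}$. There is thus a coupling with $d_{k-1}\le2(2\varrho)^{k-1}$. For $k=1$ this bound is just $d_0=2$.

The total variation distance between two laws of the form \eqref{eq:last} is at most the distance between their means, and $\|X^\circ\|\le C\sqrt T$. By convexity, the conditional laws of $(o_t)$ given $X^\circ$ under the two signs are within total variation distance
\[
C\delta\sqrt T\,d_{k-1}\le C\sqrt N\big(\delta\sqrt{T/N}\big)^k .
\]
Integrating over the common law of $X^\circ$ proves the lemma.
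\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Step 1: the returns.} Define $\vartheta$ and $b$ by
\[
\vartheta=\frac{nh}{(n-1)(1-h)},\quad b=\frac{\vartheta|\alpha^\circ|}{2n}\quad\text{(case $\rho$)};\qquad
\vartheta=0,\quad b=\frac{h\sqrt n}{2(n-1)}\quad\text{(case $\beta$)}.
\]
In both cases $b^2$ is of exact order $h^2/N$. Under the prior $\nu_\sigma$ we use $\delta=\delta_\sigma$, where
\[
\delta_+=b^2,\qquad \delta_-=\frac{b^2}{1+(2\vartheta+\vartheta^2)/(kn)} .
\]
Let $\iota=(-1,0,\dots,0,1)'\in\R^{k+1}$, which is orthogonal to the kernel of $L$. Define $\gamma\in\R^k$ by $\gamma_a=b\,(p_a'\iota)(1+q_a)/\sqrt{q_a}$. Then $\Sigma^{-1}\Lambda\gamma=bU\iota=b(u_k-u_0)$, and $\Var(f_t\mid x_t)$ is diagonal with entries $1/(1+q_a)$. Consequently
\begin{equation}\label{eq:zeta}
\gamma'f_t=b(u_k-u_0)'x_t+\zeta_t,\qquad \Var(\zeta_t)=\frac{b^2}\delta\sum_a\frac{(p_a'\iota)^2}{l_a}=\frac{kb^2}\delta,
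\end{equation}
with $\zeta_t$ Gaussian and independent of $x_t$. The last equality uses $L(0,1,\dots,k)'=\iota$. Similarly, $|\gamma|^2=k+O(1/N)$.

Let the $\varepsilon_{i,t}$ be independent standard normal variables, with average $\bar\varepsilon_t$ over $\mathcal S$. Outside $\mathcal S$, the return is $\alpha_i^\circ$ times the first characteristic plus $\varepsilon_{i,t}$. For $i\in\mathcal S$, set
\begin{equation}\label{eq:ret}
r_{i,t}=\alpha_i^\circ x_{i,t}+\varepsilon_{i,t}+\gamma'f_t+1\{\sigma=+\}\,(2b\,\bar u'x_t+\vartheta\bar\varepsilon_t).
\end{equation}
For $\sigma=-$ there is no market layer. For $\sigma=+$ in case $\beta$, we have $2b\,\bar u'x_t=hy_{i,t}+hx_{i,t}/(n-1)$. For $\sigma=+$ in case $\rho$, the last bracket in \eqref{eq:ret} is $\vartheta$ times the sector average of $\alpha_j^\circ x_{j,t}+\varepsilon_{j,t}$. Since $\vartheta(1-h)=nh/(n-1)$, it follows that
\begin{equation}\label{eq:struct}
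r_{i,t}=h\,r_{-i,t}+\Big(1+\frac h{n-1}\Big)(\alpha_i^\circ x_{i,t}+\varepsilon_{i,t})+(1-h)\gamma'f_t .
\end{equation}
This proves (i)--(iii), provided that the structures belong to the class.

\emph{Step 2: membership of $\mathcal P(k,\kappa_0)$.} Assumptions 1 and 2 are immediate. Assumption 3 holds because $P_\Lambda\preceq UU'$ and $(UU')_{ii}\le1/(n-1)+1/(4m)$.

For Assumption 4, take $i\in\mathcal S$ and $d=(d_\rho,d_\alpha',d_\beta')'$. Since $D=I$, the vector $M_\Lambda S_id$ is $M_\Lambda$ applied to the coefficient of $v_t$ in $d'c_{i,t}$. Each characteristic $j\ge2$ contributes $d_{\alpha,j}^2+d_{\beta,j}^2/(n-1)$ to its squared norm. For the first characteristic, the coefficient is $t_0e_i+t_1\bar u_\rho+t_2\bar u_\beta$, where
\[
t_0=d_{\alpha,1}-\frac{\alpha_i^\circ d_\rho+d_{\beta,1}}{n-1},\qquad
t_1=\Big(\frac{|\alpha^\circ|}{n-1}+b_\rho\Big)d_\rho,\qquad
t_2=\frac{\sqrt n}{n-1}d_{\beta,1}+b_\beta d_\rho .
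\]
Here $b_\rho,b_\beta\in\{0,2b\}\subset[0,C/\sqrt n]$. Solving this triangular system gives
\[
d_\rho^2+d_{\alpha,1}^2+d_{\beta,1}^2\le Cn(t_0^2+t_1^2+t_2^2).
\]
The column space of $\Lambda$ is spanned by the differences $u_a-u_{a-1}$. Thus $M_\Lambda\bar u=\sigma(k+1)^{-1}\sum_{a=0}^ku_a$, and $M_\Lambda$ fixes the other of the two vectors $\bar u_\rho,\bar u_\beta$. The Gram matrix of $M_\Lambda e_i$, $M_\Lambda\bar u_\rho$ and $M_\Lambda\bar u_\beta$ is therefore within $O(N^{-1/2})$ of a diagonal matrix with entries $1$, $1$ and $1/(k+1)$ in some order. Assumption 4 follows. For other sectors the same calculation applies with $b=0$ and $M_\Lambda=I$.

\emph{Step 3: the returns carry no further information.} By \eqref{eq:zeta} and \eqref{eq:ret}, the returns in $\mathcal S$ are Gaussian given the characteristics. Under either sign, their conditional means are $\alpha_i^\circ x_{i,t}+b(\bar u+u_k)'x_t$. By the choice of $\delta_\pm$, their conditional covariance matrix is
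\[
I+\{k+(2\vartheta+\vartheta^2)/n\}\mathbf 1\mathbf 1' .
\]
Neither expression depends on $\sigma$ or on $\omega_1,\dots,\omega_{k-1}$. The remaining data are independent of these variables and have a fixed law. Hence
\[
\TV(\mathsf P_-,\mathsf P_+)=\TV(\mathsf X_{-,\delta_-},\mathsf X_{+,\delta_+}).
\]

\emph{Step 4: the distance.} We may assume $h\le\psi$, since (iv) is otherwise trivial. Suppose first that $T\ge N$. Then
\[
\delta_+\sqrt{T/N}\le Ch^2\sqrt T\,N^{-3/2}=C(h/\psi)^2N^{-1/(2k)},
\]
which is small for large $N$. Lemma~\ref{lem:chain} gives
\[
\TV(\mathsf X_{-,\delta_+},\mathsf X_{+,\delta_+})\le C(h/\psi)^{2k}+2e^{-N}.
\]
For fixed $U$, the Kullback--Leibler divergence between the samples \eqref{eq:chain} with $\delta_+$ and $\delta_-$ is at most $CT(\delta_+-\delta_-)^2$. Pinsker's inequality and convexity yield
\[
\TV(\mathsf X_{-,\delta_-},\mathsf X_{-,\delta_+})\le C\sqrt T\,\delta_+/N\le CN^{-1/2}.
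\]
This proves (iv). If $T<N$, extending the sample to $N$ periods can only increase the distance. The bound for $T=N$ is at most $CN^{-1/2}$, which completes the proof.
\end{proof}

\subsection{Indices and Defactoring}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor}]
\emph{Upper bounds.} When $T<C_0N^2$, all targets are $O_p(1)$ and we use the estimator $0$. Otherwise, let $R^2=N^{-1}\sum_i|\widehat\theta_i-\theta_i|^2$, so that $R=O_p(\psi)$ by Theorem~\ref{th:upper}. The bounds for the sensitivities and their means follow from that theorem.

By \eqref{eq:good} applied to the whole sample, with probability tending to one we have $\max_iT^{-1}\sum_t|c_{i,t}|^2\le C$, and the matrix $(\varepsilon_{i,t})$ has spectral norm at most $C\sqrt T$. By the Cauchy--Schwarz inequality, the errors in $\RII^{\rm micro}$, $\RII^{\rm market}$ and $\RII^{\rm std}$ are then at most $CR$.

Let $G=(\gamma_i'f_t)$ and let $Y$ be the residual matrix. Both $G$ and $\widehat G$ have rank at most $k$, and $\|Y-\widehat G\|\le\|Y-G\|$. In Frobenius norm, therefore,
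\[
\|\widehat G-G\|_F\le2\sqrt{2k}\,\|Y-G\|\le C(\sqrt T+\sqrt{NT}\,R).
\]
The error in $\RII^{\rm macro}$ is at most $(NT)^{-1/2}\|\widehat G-G\|_F\le C(N^{-1/2}+R)$.

\emph{Lower bounds.} Apply Theorem~\ref{th:lower} with $h=c\min\{1,\psi\}$, where $c$ is small enough that the distance is eventually at most $1/4$. All targets in (i) vanish under $\nu_-$. Under $\nu_+$, in the appropriate case, the sensitivity equals $h$ and its cross-sectional mean is at least $\pi_0h$.

Let $m_1$ be the mean absolute value of a standard normal variable. In case $\beta$, $\RII^{\rm std}=h\{(n/N)m_1+o_p(1)\}$ under $\nu_+$. In case $\rho$, \eqref{eq:ret} shows that $r_{-i,t}-\gamma'f_t$ has variance $O(1/N)$ for $i\in\mathcal S$. Thus $\RII^{\rm market}=h\{(n/N)\sqrt k\,m_1+o_p(1)\}$ under $\nu_+$.

Thresholding an estimator halfway between the two values gives a test of $\mathsf P_-$ against $\mathsf P_+$. Its two error probabilities sum to at least $3/4$. This proves the lower bound in (i).

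If $T/N^{3-1/k}$ does not diverge, then $\psi$ is bounded away from zero along a subsequence, and we can take $h$ fixed. By \eqref{eq:ret} and \eqref{eq:struct}, $\RII^{\rm macro}$ equals $(n/N)\sqrt k\,m_1+o_p(1)$ under $\nu_-$ and $(1-h)(n/N)\sqrt k\,m_1+o_p(1)$ under $\nu_+$. The same testing argument rules out uniform consistency for both indices in (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Use the design of Appendix~\ref{app:lower} with $k=1$, case $\beta$, $\sigma=-$ and $h=1/2$. There is no market layer, and $\delta=b^2=O(1/N)$. By \eqref{eq:zeta},
\begin{equation}\label{eq:pca}
r_{i,t}=\Big(\alpha_i^\circ+\frac b{\sqrt N}\Big)x_{i,t}+\frac14y_{i,t}+b\,u_1'x_t+\zeta_t+\varepsilon_{i,t},
\end{equation}
where $\zeta_t+\varepsilon_{i,t}$ is independent of the characteristics and has variance $2$.

Let $X$ be the $T\times N$ matrix of characteristics and $\widehat\Sigma=X'X/T$. Let $\widehat P$ be the projection on the chosen leading eigenvectors of $\widehat\Sigma$. If the data were $N(0,I)$, then $\widehat P$ would be a uniformly distributed projection of fixed rank. For a fixed $u>0$ and any unit vector $g$, we would then have $\Pr(|\widehat Pg|>u)\le e^{-c_uN}$ for large $N$, with $c_u>0$. The likelihood ratio of the actual law of $X$ to that law has second moment
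\[
(1-q_1^2)^{-T/2}=\exp\{O(T/N^2)\}=e^{o(N)} .
\]
By the Cauchy--Schwarz inequality, $|\widehat Pg|=o_p(1)$ under the actual law as well. In addition, $\|\widehat\Sigma-I\|=o_p(1)$ because $N/T\to0$.

Let $V$ have the orthonormal columns $e_i$ and $(\mathbf 1-e_i)/\sqrt{N-1}$. Partialling out the principal components replaces $X$ by $X(I-\widehat P)$. By \eqref{eq:pca}, $\widetilde\beta_i-1/4$ is $\sqrt{N-1}$ times the second coordinate of
\[
\{V'(I-\widehat P)\widehat\Sigma V\}^{-1}\,V'(I-\widehat P)\{b\,\widehat\Sigma u_1+T^{-1}X'(\zeta+\varepsilon_i)\}.
\]
The inverted matrix tends to $I_2$ in probability. Since $V'u_1=O(N^{-1/2})$, the first term is $o_p(b)=o_p(N^{-1/2})$. Conditioning on $X$ shows that the second is $O_p(T^{-1/2})$. Hence $\widetilde\beta_i-1/4=o_p(1)+O_p(\sqrt{N/T})=o_p(1)$.
\end{proof}

\end{document}
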